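# On the Finite-Population Correction for U-Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a U-statistic of order $r$ gains in concentration when its $m$ observations are drawn without replacement from a population of size $N$. We prove a Bennett–Serfling inequality with the optimal variance factor $r(N-m)/(m(N-r))$, whereas earlier Serfling-type bounds are quadratic in $r$. We then find the worst-case tail over bounded kernels, up to absolute constants, for all $N,m,r$. The best Hoeffding–Serfling variance proxy exceeds the worst-case variance by a factor of order $k/\log(1+k)$, where $k=\min\{r,(N-r)/(N-m)\}$, and we identify its leading constant as $k\to\infty$. For kernels of high order, the correction is therefore only logarithmic in the unsampled fraction. Along the way, we prove a conjecture of Ai, Chen, Kuželka and Wang.

## 1 Introduction

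A sample mean becomes very accurate when the sample nearly exhausts the population. Serfling's inequality and its refinements [14, 5] express this by multiplying Hoeffding's variance proxy by roughly the unsampled fraction $u/N$, where $u=N-m$. We ask what replaces this factor for a U-statistic whose order is not treated as a constant. Such statistics include subbagged predictors, whose order is the bag size, and edge densities of induced subhypergraphs.

Known bounds fall into two groups. Hoeffding-type bounds [12, 2, 6, 1] have variance factor of order $r/m$ and carry no finite-population correction. The sharpest is the recent result of Ai, Chen, Kuželka and Wang [1]. Serfling-type bounds, due to Ai, Kuželka and Wang [3] and to Li, Zhu and Liu [13], carry the correction, but their variance factor is of order $r^2u/(mN)$. In particular, [13] gives a Hoeffding–Serfling and a Bernstein–Serfling inequality with the same factor $r^2$. Its optimality argument is carried out for $r=1$.

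Thus the factor $u/N$ has so far cost an extra factor $r$. We show that this cost can be removed entirely from the Bernstein inequality. In the Hoeffding inequality it is necessary, up to a logarithm, whenever $r\lesssim N/u$.

### 1.1 Contributions and organization

**(1) General inequalities (Section 2).** We prove Bennett and Bernstein inequalities with the optimal variance factor. We also establish the effective sample size conjectured in [1].

**(2) Worst-case tails (Section 3).** We give matching upper and lower bounds for the largest tail probability over bounded kernels.

**(3) The optimal correction (Section 4).** We determine the best Hoeffding–Serfling variance proxy up to absolute constants, and up to a factor $1+o(1)$ when $k\to\infty$.

Section 5 concludes. Proofs are in the Appendix.

## 2 A Bennett–Serfling Inequality

Fix integers $1\le r\le m<N$ and put $u=N-m$. A *kernel* is a function $K$ from the $r$-subsets of $[N]$ to $[0,1]$. After rescaling, this covers every bounded symmetric kernel on a finite population. Let $R$ and $S$ be uniform subsets of $[N]$ of sizes $r$ and $m$, and define

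$$U=\binom mr^{-1}\sum_{B\subseteq S,\ |B|=r}K(B),\qquad \mu=\mathbb EK(R)=\mathbb EU,\qquad \sigma^2=\operatorname{Var}K(R).$$

We state upper-tail bounds. Lower-tail bounds follow by considering $1-K$. Throughout,

$$\beta=\frac rm,\qquad q=\frac{u}{N-r},\qquad \rho=\beta q,\qquad k=\min\{r,1/q\}.$$

Replacing one sampled point changes $U$ by at most $\beta$, and $q\in(0,1]$ plays the role of the unsampled fraction. The letter $C$ denotes absolute constants.

**Theorem 1.** *For every kernel and every $\lambda\ge0$,*

$$\log\mathbb Ee^{\lambda(U-\mu)}\le\rho\sigma^2\,\frac{e^{5\beta\lambda}-1-5\beta\lambda}{(5\beta)^2}.\tag{1}$$

*Consequently, for every $t>0$,*

$$\mathbb P\{U-\mu\ge t\}\le\exp\left\{\frac{-t^2}{2\rho\sigma^2+\frac{10}3\beta t}\right\}.\tag{2}$$

*For no triple $(N,m,r)$ can $\rho$ be replaced in (1) by a smaller number.*

One regime of the proof uses a comparison with a single kernel value, which we prove in its sharp form.

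**Theorem 2.** *Let $m_*=\log\frac{N}{N-m}\big/\log\frac N{N-r}$. For every kernel and every $\lambda\in\mathbb R$,*

$$\log\mathbb Ee^{\lambda U}\le m_*\log\mathbb Ee^{\lambda K(R)/m_*}.$$

*No number larger than $m_*$ has this property.*

### 2.1 Comparison with earlier inequalities

In our notation, [13, Theorem 12] reads

$$\mathbb P\{U-\mu\ge t\}\le\exp\left\{\frac{-t^2}{8\frac{r^2u}{mN}\sigma^2+4\frac{N-2}{N}\beta t}\right\}.$$

Inequality (2) divides the variance term by $4r(N-r)/N$, and it implies this bound whenever $N\ge12$.

The Bernstein inequality of [1] has variance term $2\beta\sigma^2$. Inequality (2) multiplies this by $q$, at the cost of a larger linear term. Against the better of the two earlier variance terms, the gain is at least a factor $k$.

Theorem 2 is conjectured in [1, Remark 2], and it is proved there with $m/r\le m_*$ in place of $m_*$. After taking complements, its case $u=1$ is dual to an entropy inequality of Bristiel and Caputo [9]. A logarithmic gain in entropy contraction, without the sharp constant, appears in [4].

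### 2.2 Technical novelty

Like [14, 5, 3], we change the sample size one point at a time. The bound $\operatorname{Var}U\le\rho\sigma^2$ is not new. It follows from the finite-population Hoeffding decomposition [7], and its one-deletion case underlies the stability theorem of [15].

The difficulty for exponential moments is that each deletion changes the variance of the kernel. We observe that this change is governed by a second U-statistic of the same order. A change of measure then lets us control it through its variance alone (Lemma 2), and an induction on $N$ closes with no loss in $\rho$.

## 3 The Worst-Case Tail

Define

$$\mathcal P(t)=\sup_K\mathbb P\{U-\mu\ge t\},\qquad t_*=1-\binom mr\Big/\binom Nr.$$

Since $\mu\ge(1-t_*)U$, we have $\mathcal P(t)=0$ for $t>t_*$. Put

$$\mathcal I(t)=\max\left\{\log\Big(1+\frac{t^2}\rho\Big),\ \frac t\beta\log\Big(1+\frac tq\Big)\right\}.$$

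By concavity of the logarithm, the first entry is the larger for $t\le\beta$, and the second for $t\ge\beta$.

**Theorem 3.** *For all $N,m,r$ and $t>0$, we have $\mathcal P(t)\le e^{-\mathcal I(t)/10}$. Conversely,*

$$\mathcal P(t)\ge e^{-C(1+\mathcal I(t))}\qquad\text{for }0<t\le t_*/768.$$

When $t$ is much larger than $q$, we can also find the constant in the exponent. Let

$$\tau_0=0,\qquad \tau_j=1-(1-\beta)^j\quad(j\ge1).$$

This bounds the increase that $j$ deletions can produce.

**Theorem 4.** *Let $0<\varepsilon<1$ and $q\le\varepsilon/6$. For every integer $j$ with $q/\beta\le j\le u$,*

$$\mathcal P(\tau_{j-1}+\varepsilon\beta j)\le\left(\frac{13q}{\varepsilon^2\beta j}\right)^j,\qquad \mathcal P\big((1-\varepsilon)\tau_j\big)\ge\left(\frac{\varepsilon^2q}{300\beta j}\right)^j.$$

For example, suppose that $r/N\to0$, $u/N\to0$ and $ru/N\to\infty$. Taking $j\sim\theta/\beta$, so that $\tau_j\to1-e^{-\theta}$, and then letting $\varepsilon\to0$ gives

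$$\log\frac1{\mathcal P(t)}\sim\frac Nr\,\log\frac Nu\,\log\frac1{1-t}\qquad\text{for fixed }t\in(0,1).$$

**Discussion.** Let $K(B)\in[0,1]$ be the prediction, at a fixed test point, of an arbitrary algorithm trained on $B$. Then $\mu$ is the subbagged prediction, and $U$ is the same prediction after $u$ random training points are deleted. For $u=1$, Soloff, Barber and Willett [15] prove the polynomial bound $\mathbb P\{|U-\mu|>t\}\le\rho/(4t^2)$ and show its tightness using threshold rules. Theorem 3 gives the optimal guarantee for every number of deletions: the polynomial regime ends at $t\asymp r/m$, and a Poisson-type tail takes over. Our lower bound also uses threshold kernels.

## 4 The Optimal Hoeffding–Serfling Inequality

Let $v=v(N,m,r)$ be the least number such that $\mathcal P(t)\le e^{-t^2/(2v)}$ for all $t>0$.

**Theorem 5.** *(i) For all $N,m,r$,*

$$\frac1C\,\frac{\rho k}{\log(1+k)}\le v\le\frac{5\rho k}{\log(1+k)}.$$

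*(ii) As $k\to\infty$, uniformly in the remaining parameters,*

$$v=\frac{1+o(1)}{2\log k}\,\max_{1\le j\le u}\frac{\big(1-(1-r/m)^j\big)^2}{j}.$$

**Discussion.** Relative to the with-replacement scale $r/m$, the finite-population correction is therefore

$$\frac v{r/m}\asymp\begin{cases}rq/\log(1+r),& rq\le1,\\[2pt] 1/\log(1+1/q),& rq\ge1.\end{cases}$$

The natural guess $q$, which is correct for the variance, is correct for the variance proxy only when $k$ stays bounded.

For $k\to\infty$, part (ii) has two simple special cases.

- If $ru/N\to0$, then $v\sim r^2u/(2N^2\log r)$. The factor $r^2$ in [3] and in [13, Theorem 11] can thus be improved by the order $\log r$ and no more.
- If $r/N\to0$ and $ru/N\to\infty$, then
$$v\sim\frac{c_*\,r}{N\log(N/u)},\qquad c_*=\max_{\theta>0}\frac{(1-e^{-\theta})^2}{2\theta}=0.2036\ldots$$
Theorem 2 and Hoeffding's lemma give the nonasymptotic bound $v\le1/(4m_*)$, which has $1/4$ in place of $c_*$ in this regime.

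## 5 Conclusion

For U-statistics of any order, the classical finite-population correction holds in the variance term of Bennett's inequality. In Hoeffding's inequality it weakens as the order grows, and it is logarithmic once $r\gtrsim N/u$.

**Limitation.** The constant 5 in (1) and the constants of Theorem 3 are not optimized. We do not determine the leading constant of $v$ for bounded $k$. The lower bounds of Sections 3 and 4 constrain only the range of the kernel, and not its variance.

## A Proofs for Section 2

Put $g(z)=(e^z-1-z)/z^2$, which is increasing on $\mathbb R$. We use two standard facts from the proof of Bennett's inequality [8, Chapter 2]. First, if $\xi\le b$ and $\mathbb E\xi\le0$, then

$$\log\mathbb Ee^{\lambda\xi}\le\lambda^2g(b\lambda)\,\mathbb E\xi^2\qquad(\lambda\ge0).\tag{3}$$

Second, if $b,V>0$ and $\log\mathbb Ee^{\lambda\xi}\le V\lambda^2g(b\lambda)$ for all $\lambda\ge0$, then

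$$\mathbb P\{\xi\ge t\}\le\min\left\{\exp\Big(\frac{-t^2}{2V+2bt/3}\Big),\ \Big(1+\frac{bt}V\Big)^{-t/(2b)}\right\}.\tag{4}$$

### A.1 Proof of Theorem 1

Step I treats a single deletion. Step II gives a change-of-measure inequality. Step III is an induction on $N$. It uses Theorem 2, which is proved independently in A.2.

**Step I.** For $n>r$, let $\gamma_n=\frac r{(n-1)(n-r)}$. For $d\in\mathbb R^n$, write $\|d\|^2=\frac1n\sum_jd_j^2$.

**Lemma 1.** *Let $F$ be a kernel on $[n]$, let $R$ be a uniform $r$-subset of $[n]$, and put $d_j=\mathbb E[F(R)\mid j\notin R]-\mathbb EF(R)$. Then*

$$\sum_jd_j=0,\qquad |d_j|\le r/n,\qquad\|d\|^2\le\gamma_n\operatorname{Var}F(R).$$

*Proof.* The first claim holds because every $r$-set misses exactly $n-r$ points. The second follows from $d_j=\frac rn(\mathbb E[F\mid j\notin R]-\mathbb E[F\mid j\in R])$. For the third, let $L=\sum_{j\notin R}d_j$. Then

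$$\operatorname{Cov}(F(R),L)=(n-r)\|d\|^2,\qquad\operatorname{Var}L=\frac{r(n-r)}{n-1}\|d\|^2,$$

and the Cauchy–Schwarz inequality gives the claim. □

Fix $m$ and $r$. Put $\rho_m=0$ and $\rho_n=\frac{r(n-m)}{m(n-r)}$ for $n>m$. Then $\rho=\rho_N$ and

$$\rho_n=\rho_{n-1}+\gamma_n(1-\rho_{n-1}).\tag{5}$$

Let $d$ and $d'$ be the vectors of Lemma 1, with $n=N$, for the kernels $K$ and $(K-\mu)^2$. Since $\mathbb E(K-\mu)^4\le\sigma^2$,

$$\|d\|,\|d'\|\le D:=\sigma\sqrt{\gamma_N},\qquad \sigma_j^2:=\operatorname{Var}(K(R)\mid j\notin R)=\sigma^2+d'_j-d_j^2.\tag{6}$$

We may generate $S$ by deleting a uniform point $j$ and then sampling from $[N]\setminus\{j\}$. Induction on $N$, the law of total variance, (5) and (6) give

$$\operatorname{Var}U\le\|d\|^2+\rho_{N-1}(\sigma^2-\|d\|^2)\le\rho_N\sigma^2.\tag{7}$$

For $K(B)=\frac1r\sum_{i\in B}x_i$, both $K(R)$ and $U$ are sample means, and the usual variance formula gives $\operatorname{Var}U=\rho\sigma^2$. Letting $\lambda\to0$ shows that $\rho$ cannot be decreased in (1).

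**Step II.** For $x\ge0$, put $G(x)=(e^x+2)/6$.

**Lemma 2.** *Let $W\le X$ be random variables on a finite probability space, and suppose that $W\le x+\log\mathbb Ee^W$. Then $\log\mathbb Ee^W\le\mathbb EX+G(x)\operatorname{Var}X$.*

*Proof.* Let $f=e^W/\mathbb Ee^W\le e^x$. The standard inequality $f\log f-f+1\ge\frac{3(f-1)^2}{2(f+2)}$, valid for $f\ge0$, gives $\mathbb Ef\log f\ge\mathbb E(f-1)^2/(4G(x))$. Hence

$$\log\mathbb Ee^W=\mathbb EfW-\mathbb Ef\log f\le\mathbb EX+\mathbb E\Big[(f-1)(X-\mathbb EX)-\frac{(f-1)^2}{4G(x)}\Big].$$

The bracket is at most $G(x)(X-\mathbb EX)^2$. □

**Step III.** Fix $\lambda>0$, and put $x=\beta\lambda$, $G=G(x)$ and $A=\lambda^2g(5x)$. We must show that

$$\Psi:=\log\mathbb Ee^{\lambda(U-\mu)}\le\rho_NA\sigma^2.$$

If $\beta\ge1/5$, this follows from (3) with $b=1$ and from (7). So let $\beta<1/5$. We use induction on $N$, starting from the trivial case $N=m$.

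Theorem 2, (3) and $m_*\ge1/\beta$ give $\Psi\le\beta\lambda^2g(x)\sigma^2$. This suffices if $\rho_NA\ge\beta\lambda^2g(x)$. We may therefore assume that

$$a:=\rho_{N-1}A\le\beta\lambda^2g(x)=\lambda xg(x).\tag{8}$$

Let $W_j=\log\mathbb E[e^{\lambda(U-\mu)}\mid j\notin S]$, so that $e^\Psi=\frac1N\sum_je^{W_j}$. Given $S$, replace $j$, if it is present, by a uniform unsampled point. The result is uniform among the $m$-sets avoiding $j$, and $U$ changes by at most $\beta$. Thus $W_j\le\Psi+x$.

The induction hypothesis and (6) give

$$W_j\le\lambda d_j+a\sigma_j^2=a\sigma^2+\lambda d_j+ad'_j-ad_j^2.$$

Apply Lemma 2 with $j$ uniform, and use $|d_j|\le\beta$ to bound the variance. This yields

$$\Psi\le a\sigma^2-a\|d\|^2+G\big((\lambda+\beta a)\|d\|+aD\big)^2.$$

By (8) and Lemma 4 below, $a\le G\lambda^2$. The right side is therefore nondecreasing in $\|d\|$, and we may replace $\|d\|$ by $D$. Again by (8) and Lemma 4,

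$$G\big(\lambda+(1+\beta)a\big)^2\le\lambda^2G\big(1+\tfrac65xg(x)\big)^2\le A.$$

Hence $\Psi\le a\sigma^2+\gamma_N\sigma^2(A-a)$, which equals $\rho_NA\sigma^2$ by (5). This proves (1), and (2) follows from (4). □

### A.2 Proof of Theorem 2

We reduce to an inequality for pairs, following the local-to-global scheme of [10]. The extremal family in the next proof is familiar from [11]. Let $H$ denote Shannon entropy, and put $\ell_n=\log\frac n{n-1}$.

**Lemma 3.** *Let $(X,Y)$ be an exchangeable pair of distinct elements of $[n]$, where $n\ge3$. Then*

$$\frac{\log(n-1)-H(Y\mid X)}{\ell_{n-1}}\ge\frac{\log n-H(X)}{\ell_n}.$$

*Proof.* Let $p$ be the law of $X$, and put $s=\sum_ip_i^2$, $\delta=\log n-H(p)$ and $\alpha=\ell_{n-1}/\ell_n-1>0$. The joint law is supported on a set of $p\otimes p$-measure at most $1-s$, so $H(Y)-H(Y\mid X)\ge-\log(1-s)$. It therefore suffices to show that

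$$\Phi(p):=-\log(1-s)-\ell_n-\alpha\delta\ge0$$

at a minimizer $p$ of $\Phi$ on the simplex.

Suppose first that $p$ has a zero coordinate, so that $\delta\ge\ell_n$. Jensen's inequality gives $s\ge e^\delta/n$. The convex function $\delta\mapsto-\log(1-e^\delta/n)-\ell_n-\alpha\delta$ vanishes at $0$ and at $\ell_n$. It is thus nonnegative for $\delta\ge\ell_n$, and $\Phi(p)\ge0$.

Suppose next that $p$ is interior. By the Lagrange condition, the strictly convex function $\omega(y)=2y/(1-s)-\alpha\log y$ takes the same value at every $p_i$. So the $p_i$ take at most two values. If they take two, the smaller value $b$ satisfies $\omega'(b)<0$. It then occurs only once, since changing $(b,b)$ to $(b+\eta,b-\eta)$ changes $\Phi$ by $\omega'(b)\eta^2+o(\eta^2)$.

Thus, with $M=n-1\ge2$, the minimizer belongs to the family $p=\frac1n(1-z,1+\frac zM,\dots,1+\frac zM)$, $0\le z\le1$. Along this family,

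$$\Phi(z)=-\log(1-z^2/M^2)-\alpha\delta(z),\qquad\delta''(z)=\frac1{(1-z)(M+z)},$$

and $\Phi(0)=\Phi'(0)=\Phi(1)=0$. Moreover,

$$\frac{\Phi''(z)}{\delta''(z)}+\alpha=\frac{2(1-z)(M^2+z^2)}{(M-z)(M^2-z^2)}.$$

The logarithmic derivative of the right side is

$$-\frac1{1-z}+\frac1{M-z}+\frac{4zM^2}{M^4-z^4}\le-\frac1{(1-z)(2-z)}+\frac{16z}{15}<0,$$

because $z(1-z)(2-z)\le1/2$. So $\Phi$ is first convex and then concave on $[0,1]$, and the boundary conditions force $\Phi\ge0$. □

Let $\nu$ be any law on $m$-subsets, and list a set drawn from $\nu$ in uniform random order as $X_1,\dots,X_m$. Put $\delta_i=\log(N-i+1)-H(X_i\mid X_1,\dots,X_{i-1})$. Applying Lemma 3 conditionally on $X_1,\dots,X_{i-1}$ shows that $\delta_i/\ell_{N-i+1}$ is nondecreasing in $i$.

The relative entropy of $\{X_1,\dots,X_l\}$ with respect to a uniform $l$-subset is $D_l=\sum_{i\le l}\delta_i$. Since $\sum_{i\le l}\ell_{N-i+1}=\log\frac N{N-l}$, we obtain $D_m\ge m_*D_r$. The Gibbs variational principle gives

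$$\lambda\mathbb E_\nu U-D_m\le m_*\Big(\frac\lambda{m_*}\mathbb EK(\{X_1,\dots,X_r\})-D_r\Big)\le m_*\log\mathbb Ee^{\lambda K(R)/m_*}.$$

The supremum of the left side over $\nu$ is $\log\mathbb Ee^{\lambda U}$.

For optimality, suppose that the inequality holds with $m'>0$ in place of $m_*$. Take $K(B)=\mathbf 1\{1\notin B\}$, subtract $\lambda$ from both sides, and let $\lambda\to\infty$. This gives $\log\frac uN\le m'\log\frac{N-r}N$, that is, $m'\le m_*$. □

### A.3 An Auxiliary Lemma

**Lemma 4.** *For $x\ge0$, we have $g(x)\le G(x)$ and $G(x)\big(1+\frac65xg(x)\big)^2\le g(5x)$.*

*Proof.* The first claim follows by comparing Taylor coefficients.

For the second, let $V=\xi+\frac65(\zeta_1+\zeta_2)$, where $\xi$ is Bernoulli$(1/3)$, the $\zeta_i$ are uniform on $[0,1]$, and all three are independent. We have $2G(x)=\mathbb Ee^{x\xi}$ and, coefficientwise, $1+\frac65xg(x)\le\mathbb Ee^{6x\zeta_1/5}$. Also

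$$2g(5x)=\sum_{n\ge0}c_n\frac{x^n}{n!},\qquad c_n=\frac{2\cdot5^n}{(n+1)(n+2)}.$$

It suffices to check that $\mathbb EV^n\le c_n$ for all $n$. Now $\mathbb EV=23/15$, $\mathbb EV^2<3$ and $0\le V\le3.4$, while $(c_0,\dots,c_4)=(1,\frac53,\frac{25}6,\frac{25}2,\frac{125}3)$. This settles $n\le4$. For $n\ge4$, we have $c_{n+1}/c_n\ge25/7>3.4$. □

## B Proofs for Section 3

Put $w=N-r$ and $\kappa=qk=\min\{1,rq\}$. We first record that

$$\kappa/2\le t_*\le\min\{1,ru/N\}\le\kappa,\qquad\beta\le\kappa.\tag{9}$$

Indeed, $t_*$ is the probability that $R$ meets a given $u$-set, so $t_*\le ru/N$. Also $(1-t_*)^{-1}=\prod_{n=m+1}^N(1+\frac r{n-r})\ge1+rq$, which gives $t_*\ge\kappa/2$. Finally, $mu\ge N-1\ge w$ gives $\beta\le rq$.

### B.1 Proof of Theorem 3

Since $\sigma^2\le1/4$, Theorem 1 and (4) give $\mathcal P(t)\le(1+t/q)^{-t/(10\beta)}$. Cantelli's inequality and (7) give $\mathcal P(t)\le(1+t^2/\rho)^{-1}$. This proves the upper bound. The lower bound needs a hypergeometric estimate.

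**Lemma 5.** *Let $1\le a,n\le N/2$, let $Z$ be the size of the intersection of a fixed $a$-set with a uniform $n$-subset of $[N]$, and put $\nu=an/N$. Let $d$ be an integer with $1\le d\le1+\min\{a,n\}/4$. Then there is an integer $z\in[0,\nu]$ such that*

$$\mathbb P\{Z\le z\}\ge\tfrac1{640},\qquad\mathbb P\{Z\ge z+d\}\ge\tfrac1{640}(1+d/\nu)^{-6d}.$$

*Proof.* We first show that $\mathbb P\{Z\le\nu\}\ge1/320$. If $\nu\le1/2$, then $\mathbb P\{Z=0\}\ge1/2$. Otherwise, let $V=\operatorname{Var}Z\ge\nu/4$. By Hoeffding's reduction [12], the fourth central moment of $Z$ is at most that of the binomial law with parameters $n$ and $a/N$. It is thus at most $\nu+3\nu^2\le80V^2$. The Hölder and Cauchy–Schwarz inequalities now give

$$V/80\le(\mathbb E|Z-\nu|)^2=4\big(\mathbb E(\nu-Z)_+\big)^2\le4V\,\mathbb P\{Z\le\nu\}.$$

Let $z$ be an integer median of $Z$ conditioned on $Z\le\nu$. Then both $\{Z\le z\}$ and $\{z\le Z\le\nu\}$ have probability at least $1/640$. For $1\le i\le\nu+d$, compare

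$$\frac{\mathbb P\{Z=i\}}{\mathbb P\{Z=i-1\}}=\frac{(a-i+1)(n-i+1)}{i(N-a-n+i)}\qquad\text{with}\qquad\frac{(a-\nu)(n-\nu)}{\nu(N-a-n+\nu)}=1.$$

Each denominator factor on the left is at most $1+d/\nu$ times its counterpart. Since $a-\nu\ge a/2\ge\nu$, and likewise for $n$, each numerator factor is at least $1-\min\{1/2,d/\nu\}\ge(1+d/\nu)^{-2}$ times its counterpart. So the ratio is at least $(1+d/\nu)^{-6}$. Shifting the event $\{z\le Z\le\nu\}$ upward by $d$ finishes the proof. □

**Step 1 (Parameters).** Let $y=24t\le t_*/32$, and set

$$s=\max\{1,\beta/y\},\quad d=\lceil y/\beta\rceil,\quad n=\min\{m,u\},\quad a=\min\Big\{\Big\lfloor\frac N2\Big\rfloor,\Big\lfloor\frac{s^2N^2}{4rw}\Big\rfloor\Big\},\quad\nu=\frac{an}N.$$

Note that $1\le N^2/(4rw)\le N/2$ and $n\ge mu/N$. If the second entry attains the minimum defining $a$, then $a\ge s^2N^2/(8rw)$ and $\nu\ge s^2q/(8\beta)$. This always happens when $s=1$. In the other case, $\nu\ge1/3$.

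If $y\ge\beta$, then $s=1$ and $a\ge1/(8\beta)$. By (9), $d-1\le y/\beta\le\min\{a/4,n/32\}$. Moreover, $d\le2y/\beta$ and $d/\nu\le16y/q$. If $y<\beta$, then $d=1$ and $1/\nu\le3+8y^2/\rho$. In both cases Lemma 5 applies, and

$$p_0:=\tfrac1{640}(1+d/\nu)^{-6d}\ge e^{-C(1+\mathcal I(t))}.$$

Fix an $a$-set $A$ and let $X=|S\cap A|$. Apply Lemma 5 to $Z=X$ if $m\le u$, and to $Z=a-X$ otherwise. We obtain an integer $x_0$ such that

$$\mathbb P\{X\le x_0\}\ge p_0,\qquad\mathbb P\{X\ge x_0+d\}\ge p_0,\qquad x_0\le2am/N.\tag{10}$$

In particular, $0\le x_0$ and $x_0+d\le m$.

**Step 2 (Choice of a threshold).** In an $m$-set with $x$ marked points, let $F_x(l)$ be the probability that a uniform $r$-subset contains at most $l$ marked points. Marking one more point gives

$$F_x(l)-F_{x+1}(l)=\beta\,\mathbb P\{Y_x=l\},\tag{11}$$

where $Y_x$ counts the marked points in a uniform $(r-1)$-subset of the other $m-1$ points.

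If $r=1$, then $Y_x=0$. Otherwise $\mathbb EY_x=x\theta$, where $\theta=\frac{r-1}{m-1}\le\beta$ and $1-\theta\le2w/N$. For $x_0\le x<x_0+d$, (10) gives

$$\operatorname{Var}Y_x\le x\theta(1-\theta)\le4arw/N^2+\beta(d-1)\le2s^2.$$

The means of these $d$ variables differ by at most $\beta(d-1)\le1$. By Chebyshev's inequality, a single set of at most $4s+2\le6s$ integers carries at least half the mass of each of them. Summing (11) over this set and over $x$, we find $l$ with

$$F_{x_0}(l)-F_{x_0+d}(l)\ge\frac{\beta d}{12s}\ge\frac y{12}=2t.$$

**Step 3 (The kernel).** For $K(B)=\mathbf 1\{|B\cap A|\le l\}$, we have $U=F_X(l)$, which is nonincreasing in $X$. By Step 2, either $F_{x_0}(l)\ge\mu+t$ or $F_{x_0+d}(l)\le\mu-t$. By (10), one of $K$ and $1-K$ shows that $\mathcal P(t)\ge p_0$. □

### B.2 Proof of Theorem 4

**Step 1 (Upper bound).** We split a martingale into large and small increments, in the manner of Fuk and Nagaev. Delete $u$ uniform points one at a time, and let $M_i$ be the average of $K$ over the $r$-subsets of the points left after $i$ deletions. This is a martingale from $M_0=\mu$ to $M_u=U$.

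By Lemma 1, the increment $\Delta_i=M_i-M_{i-1}$ has conditional second moment at most $v_i:=\gamma_{N-i+1}/4$. By (5), $\prod_{n=m+1}^N(1-\gamma_n)=1-\rho$. Since $\rho\le1/6$, we get $\sum_iv_i\le-\frac14\log(1-\rho)\le\rho$.

Call step $i$ *large* if $\Delta_i>b:=\varepsilon\beta/2$, and let $L_i$ count the large steps up to time $i$. Step $i$ is large with conditional probability at most $v_i/b^2$. A union bound over sets of $j$ steps gives

$$\mathbb P\{L_u\ge j\}\le\frac{(\rho/b^2)^j}{j!}\le\Big(\frac{4eq}{\varepsilon^2\beta j}\Big)^j.$$

Since $K\ge0$, we have $M_{i-1}\ge(1-\frac r{N-i+1})M_i\ge(1-\beta)M_i$. Hence $(1-\beta)^{L_i}M_i$ does not increase at a large step (with $0^0=1$), and

$$(1-\beta)^{L_u}U\le\mu+\Xi,\qquad\Xi=\sum_{i=1}^u(1-\beta)^{L_{i-1}}\Delta_i\mathbf 1\{\Delta_i\le b\}.$$

As $U\le1$, it follows that $U-\mu\le\tau_{L_u}+\Xi$.

The $i$th summand of $\Xi$ is at most $b$, has nonpositive conditional mean, and has conditional second moment at most $v_i$. Iterating (3) and applying (4), we obtain

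$$\mathbb P\{\Xi\ge\varepsilon\beta j\}\le\Big(\frac{2q}{\varepsilon^2\beta j}\Big)^j.$$

Since $4e+2<13$, the upper bound follows.

**Step 2 (Lower bound when $w\ge\delta N$, where $\delta=\varepsilon/6$).** Let $h=\lfloor\delta/\beta\rfloor\le\delta m$. Fix a set $A$ of size $a=h+j$, so that $\delta/\beta\le a\le N$, and take $K(B)=\mathbf 1\{B\cap A=\emptyset\}$.

Let $z_n=\prod_{i=0}^{h-1}(1-\frac r{n-i})$ be the probability that a uniform $r$-subset of an $n$-set misses $h$ given points. Then

$$z_N\ge z_m\ge1-h\beta\ge1-\delta,\qquad z_N-z_m\le\sum_{i=0}^{h-1}\frac{ru}{(m-i)(N-i)}\le2\delta q.$$

We have $\mu\le z_N(1-r/N)^j$. By concavity, $1-(1-r/N)^j\ge\frac mN\tau_j\ge(1-\delta)\tau_j$. Also $\tau_j\ge\frac12\min\{1,\beta j\}\ge q/2$.

When exactly $j$ points of $A$ are unsampled, $U=z_m$, and therefore

$$U-\mu\ge(1-\delta)^2\tau_j-2\delta q\ge(1-\varepsilon)\tau_j.$$

In terms of falling factorials, this event has probability

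$$\binom aj\frac{(u)_j(m)_h}{(N)_a}\ge\Big(\frac aj\Big)^j\Big(\frac u{eN}\Big)^j\exp\Big(-\frac{hu}{(1-\delta)m}\Big).$$

Here we used $(u)_j\ge(u!)^{j/u}\ge(u/e)^j$. Since $u/m\le q/(1-\delta)$ and $hq\le\delta j$, the exponential is at least $e^{-j}$. Since $u/N\ge\delta q$, the probability is at least $\big(\delta^2q/(e^2\beta j)\big)^j$. It remains to note that $36e^2<300$.

**Step 3 (Lower bound when $w<\delta N$).** Fix a set $A$ of size $a=\lfloor\delta N/w\rfloor\ge\delta N/(2w)$, and take $K(B)=\mathbf 1\{A\not\subseteq B\}$. Then $\mu\le aw/N\le\delta$, and $U=1$ whenever $A\not\subseteq S$. This event has probability at least $1-e^{-au/N}\ge\delta q/4=\varepsilon q/24$. Since $\beta>5/6$, this exceeds the claimed bound. □

## C Proof of Theorem 5

By definition, $v=\sup_{0<t\le t_*}Q(t)$, where $Q(t)=t^2/\big(2\log(1/\mathcal P(t))\big)$.

**Step 1 (Part (i)).** Theorem 3 gives

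$$Q(t)\le\frac{5\beta t}{\log(1+t/q)}.\tag{12}$$

The right side increases with $t$, and $t_*\le qk$. This proves the upper bound.

For the lower bound, take $t_0=t_*/768\ge\kappa/1536$. Since $\kappa\ge\beta$,

$$\mathcal I(t_0)\le\mathcal I(\kappa)=\frac\kappa\beta\log(1+k),$$

and the last quantity is at least $\log2$. Theorem 3 therefore gives $Q(t_0)\ge\beta\kappa/(C\log(1+k))$, and $\beta\kappa=\rho k$.

**Step 2 (The maximum in part (ii)).** Let $k\ge2$ and $\Lambda=\max_{1\le j\le u}\tau_j^2/j$. Then $m\ge N/2$, so (9) gives $\kappa/2\le\beta u\le2rq$. In particular,

$$\tau_j\le\min\{1,\beta j\}\le2\kappa\qquad(j\le u).$$

The integer $j_0=\lceil\kappa/(2\beta)\rceil$ satisfies $j_0\le u$ and $\kappa/2\le\beta j_0\le\kappa\le1$. Thus $\tau_{j_0}\ge\beta j_0/2$, and $\Lambda\ge\beta\kappa/8$. Since $\tau_j^2/j\le\min\{\beta^2j,4\kappa^2/j\}$, every maximizer $j_*$ satisfies

$$k/8\le\beta j_*/q\le32k.$$

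**Step 3 (Part (ii)).** Fix $0<\varepsilon<1/80$, and let $k$ be large in terms of $\varepsilon$ alone. Recall that $q\le1/k$. The lower bound of Theorem 4 at $j_*$ gives

$$v\ge\frac{(1-\varepsilon)^2\Lambda}{2\log(9600k/\varepsilon^2)}.$$

For the upper bound, first let $t\le\varepsilon\kappa$. By (12) and Step 2,

$$Q(t)\le\frac{40\varepsilon\Lambda}{\log(1+\varepsilon k)}\le\frac\Lambda{2\log k}.$$

Now let $\varepsilon\kappa\le t\le t_*$, and let $j$ be the least integer with $\tau_j\ge(1-\varepsilon)t$. We have $1\le j\le u$, because $1-t_*=\prod_{n=m+1}^N(1-r/n)\ge(1-\beta)^u$. By minimality, $(1-\beta)^{j-1}\ge\varepsilon$, so $\tau_j\ge\beta j(1-\beta)^{j-1}\ge\varepsilon\beta j$. Therefore

$$\frac{\varepsilon\kappa}2\le\tau_j\le\beta j\le\frac{2\kappa}\varepsilon\le\frac{2t}{\varepsilon^2}.$$

It follows that $\tau_{j-1}+\frac12\varepsilon^3\beta j\le t$. Theorem 4, with $\varepsilon^3/2$ in place of $\varepsilon$, yields $\mathcal P(t)\le\big(104/(\varepsilon^7k)\big)^j$. Since $j\ge\tau_j^2/\Lambda\ge(1-\varepsilon)^2t^2/\Lambda$,

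$$Q(t)\le\frac\Lambda{2(1-\varepsilon)^2\log(\varepsilon^7k/104)}.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves part (ii). □
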